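\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\fm{\mathfrak{m}}
\def\fs{\mathfrak{s}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Direct Verification of Equilibrium in Mean-Variance Stackelberg Games with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the portfolio game of Huang and Zhu, two mean-variance investors with relative performance concerns trade one stock, whose expected return takes one of two values. The leader knows the value, samples her trades on a time grid $\D$, and is rewarded for entropy. The follower filters the value from prices and reacts to her trades. Using exploratory control and Malliavin calculus, Huang and Zhu show that a Gaussian policy and a linear reaction form a Stackelberg equilibrium: a one-period deviation within a Wasserstein ball of radius $K$ earns the leader at most $C_K|\D|^{3/2}$. We give a short proof that uses neither tool. We compute the gain from a deviation exactly, bound the one covariance in it by It\^o's isometry, and complete a square. This gives the bound $C|\D|^2$ for all one-period deviations with a finite second moment. One further estimate gives order $|\D|^3$, which is optimal when the true expected return differs from the risk-free rate.
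\end{abstract}

\section{Introduction}

An informed investor who is being watched has a reason to add noise to her trades. If she can draw fresh noise only at finitely many dates, each position she takes grows stale before the next is chosen. This paper measures how much she could then gain by departing from a policy designed for continuous trading.

We work in the model of Huang and Zhu \cite{HZ}, which builds on the partial-information game of Huang and Sun \cite{HS}. A stock has constant volatility and an expected return $\mu\in\{\mu_1,\mu_2\}$. Investor 1 (the ``leader'') knows $\mu$, while investor 2 (the ``follower'') estimates it from prices. Each applies a mean-variance criterion to his or her terminal wealth, less a fraction of the average wealth. The leader samples her actions on a grid $\D$ and receives an entropy reward. The follower treats her action path as given. Both criteria are time-inconsistent, so each investor seeks an \emph{intrapersonal equilibrium} in the spirit of Bj\"ork et al.\ \cite{BKM}.

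The main result of \cite{HZ}, Theorem 4.2 there, is that a Gaussian policy $\hat\Pi$ and a linear reaction $\hat u_2$ form a Stackelberg equilibrium. For the leader, it asserts that
\begin{equation}\label{intro1}
(\text{gain from using $\nu$ instead of $\hat\Pi$ for one period})\ \le\ C_K|\D|^{3/2}
\end{equation}
for all distributions $\nu$ within Wasserstein distance $K$ of $\hat\Pi$, where $|\D|$ is the mesh size. The proof in \cite{HZ}, the only one we know of, has three stages. It solves the follower's extended Hamilton--Jacobi--Bellman (HJB) system through two degenerate Cauchy problems. It then solves a second such system for an \emph{exploratory} version of the leader's problem, in which sampling is continuous, as in \cite{WZ,DDJ}. Finally, it compares the exploratory and sampled problems term by term, using Malliavin calculus.

We take the pair $(\hat\Pi,\hat u_2)$ from \cite{HZ} and verify it directly on the grid. Over a period of length $h$, let $m$ be the suitably scaled shift in mean caused by $\nu$. Lemma~\ref{lem:gain} gives the identity
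\begin{equation}\label{intro2}
(\text{gain})\ =\ -\gamma_1\Big(Gm+\frac h2m^2\Big)+(\text{entropy and variance terms}),
\end{equation}
where $\gamma_1$ is the leader's risk aversion and $G$ is a covariance that does not depend on $\nu$. The last group of terms is at most a constant times $h^3$. Completing the square bounds the first group by $\gamma_1G^2/(2h)$, whatever the size of $m$. It therefore suffices to show that $|G|\le C\sqrt h\,|\D|$, and this follows from It\^o's isometry (Lemma~\ref{lem:G}).

The regularity needed for this last step comes from a change of variable. In log-odds coordinates, the follower's first Cauchy problem is a heat equation with constant coefficients, which we solve explicitly (Lemma~\ref{lem:heat}). The same formula verifies his strategy in a few lines (Theorem~\ref{thm:follower}). We thus need no extended HJB system, second Cauchy problem, derivative of a stochastic flow, or exploratory problem, and we invoke no result of \cite{HZ}.

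The outcome, Theorem~\ref{thm:main}, is \eqref{intro1} with the bound $C|\D|^2$ and no ball: $\nu$ only needs a finite second moment. It contains \cite[Theorem 4.2]{HZ}, once an absolute value missing from the estimate printed there is restored. Remark~\ref{rem:abs} shows that this correction is necessary; it does not affect the equilibrium assertion. Remark~\ref{rem:sharp} improves the order to $|\D|^3$, which is optimal if $\mu$ differs from the risk-free rate.

Several ingredients come from earlier work. The log-odds coordinate is classical in sequential testing \cite[Chapter 4]{Sh}. Our treatment of the follower adapts the representation of anticipated gains in Basak and Chabakauri \cite{BC} and the local perturbation viewpoint of Czichowsky \cite{Cz}. Splitting terminal wealth at the next grid point, and isolating a covariance much like $G$, are steps in the proof of \cite[Lemma 4.2]{HZ}. What we change is to keep the negative term in \eqref{intro2} and to estimate $G$ by elementary means. Dong, Wang, and Zhou \cite[Theorem 2.9]{DWZ} likewise complete a square to obtain a second-order rate, in the reverse passage from discrete to continuous time and for finite-state chains. Desmettre \cite{De} proves convergence of grid equilibria for controlled diffusions under assumptions, such as a compact action set and uniform ellipticity, that fail here.

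Section~\ref{sec:setup} recalls the game. Sections~\ref{sec:follower} and~\ref{sec:leader} treat the follower and the leader, respectively. The lemmas are proved in Appendix~\ref{sec:proofs}.

\section{The Setup}\label{sec:setup}

The model and definitions are those of \cite[Section 2]{HZ}. Fix a horizon $T>0$, a risk-free rate $r>0$, and a volatility $\sigma>0$. The stock satisfies $dS=\mu S\,ds+\sigma S\,dW$, where $W$ is a Brownian motion and $\mu$ is independent of $W$, with values $\mu_1>\mu_2$. Investor 1 observes $\mu$. Her expectations are conditional on it, so $\mu$ is a constant in her problem. Investor 2 tracks $P(s):=\P(\mu=\mu_1\mid\mathcal F^S_s)$. Set
\[
b:=\frac{\mu-r}{\sigma},\qquad \theta(p):=(\mu_1-\mu_2)p+\mu_2,\qquad \beta(p):=\frac{\mu_1-\mu_2}{\sigma}p(1-p).
\]
The normalized excess return $dR:=(dS/S-r\,ds)/\sigma$ and the posterior satisfy
\begin{equation}\label{R}
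dR=b\,ds+dW=\frac{\theta(P)-r}{\sigma}\,ds+d\widehat W,\qquad dP=\beta(P)\,d\widehat W.
\end{equation}
Here $\widehat W$ is a Brownian motion for investor 2, and $P$ stays in $(0,1)$; see \cite[Lemma 3.2]{HS} for these standard filtering facts.

If investor $j$ holds the discounted amount $u_j$ in the stock, the discounted wealth obeys $dX_j=\sigma u_j\,dR$. Given $\lambda_1,\lambda_2\in[0,1)$, investor $j$ evaluates the mixed wealth
\[
Z_j:=X_j-\lambda_j(X_1+X_2)/2
\]
at time $T$, with risk aversion $\gamma_j>0$. Expectations below are taken from the initial condition $(X_1,X_2,P)(t)=(\bm x,p)\in\R^2\times(0,1)$.

\subsection{Sampling of Actions}

A \emph{stochastic policy} $\Pi$ of investor 1 is a process, progressively measurable for the filtration of $(\mu,S)$, whose values are probability distributions on $\R$ with densities. On a grid $\D=\{0=t_0<\dots<t_n=T\}$, she draws $u_1(t_k)$ from $\Pi_{t_k}$ and holds it until $t_{k+1}$. The draws use random seeds that are independent of each other and of $(\mu,W)$, as in \cite{JOZ}. Her position at time $s$ is thus $u_1(\delta(s))$, where $\delta:=t_k$ on $[t_k,t_{k+1})$ and $\delta(T):=t_{n-1}$. We write $h_k:=t_{k+1}-t_k$ and $|\D|:=\max_kh_k$.

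Let $\cP_2(\R)$ be the set of distributions with a finite second moment. For $\nu\in\cP_2(\R)$, let $\fm^\nu$, $\fs^\nu$, and $H(\nu)$ be its mean, standard deviation, and differential entropy, with $H(\nu):=-\infty$ if $\nu$ has no density. We will use the maximum entropy inequality \cite[Theorem 8.6.5]{CT}:
\begin{equation}\label{maxent}
H(\nu)\le\tfrac12\log\big(2\pi e(\fs^\nu)^2\big),\quad\text{with equality for Gaussian }\nu.
\end{equation}

\subsection{Objectives and Equilibria}

Investor 2 replaces $u_1(\delta(\cdot))$ by an arbitrary deterministic right-continuous step function $\alpha$ and evaluates
\[
J_2^{(\alpha)}(t,\bm x,p;u_2):=\E[Z_2(T)]-\frac{\gamma_2}{2}\Var[Z_2(T)].
\]
His strategy $u_2$ is \emph{Markov} if it is a Borel function of $(s,X_1(s),X_2(s),P(s),\alpha(s))$. It is \emph{admissible} if $\int_0^Tu_2^2\,ds<\infty$ a.s.\ for every $\alpha$. Let $u_2^{h,v}$ equal $v\in\R$ on $[t,t+h)$ and $u_2$ afterwards.

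\begin{definition}\label{def:follower}
An admissible Markov $\hat u_2$ is an intrapersonal equilibrium of investor 2 if, for all $t<T$, $\bm x$, $p$, $\alpha$, and $v$,
\[
\limsup_{h\downarrow0}\frac1h\Big(J_2^{(\alpha)}(t,\bm x,p;\hat u_2^{h,v})-J_2^{(\alpha)}(t,\bm x,p;\hat u_2)\Big)\le0.
\]
\end{definition}

Investor 1 expects the reaction $\hat u_2$. With an entropy weight $\lambda_0>0$, she evaluates
\[
J_1^\D(t_i,\bm x,p;\Pi):=\E\Big[Z_1(T)+\lambda_0\sum_{k=i}^{n-1}h_kH(\Pi_{t_k})\Big]-\frac{\gamma_1}{2}\Var[Z_1(T)],
\]
where the expectations include the sampling. Her policy is \emph{Markov} if it is a Borel kernel in $(s,X_1(s),X_2(s),P(s))$. It is \emph{admissible} if $\E\int_0^T|H(\Pi_s)|\,ds<\infty$. Let $\Pi^{h_i,\nu}$ equal $\nu$ on $[t_i,t_{i+1})$ and $\Pi$ afterwards.

\begin{definition}\label{def:leader}
Let $\hat u_2$ be an intrapersonal equilibrium of investor 2, and let $K>0$. An admissible Markov $\hat\Pi$ is an intrapersonal equilibrium of order $K$ of investor 1 if there are $C,\kappa>0$ such that
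\begin{equation}\label{equil}
\Gamma(\nu):=J_1^\D(t_i,\bm x,p;\hat\Pi^{h_i,\nu})-J_1^\D(t_i,\bm x,p;\hat\Pi)\le C|\D|^{1+\kappa}
\end{equation}
for all grids $\D$, all $i<n$, all $(\bm x,p)$, and all $\nu\in\cP_2(\R)$ at Wasserstein-2 distance less than $K$ from $\hat\Pi_{t_i}$. In this case, $(\hat\Pi,\hat u_2)$ is a Stackelberg equilibrium.
\end{definition}

At $t_n=T$ no action remains and the gain is zero, so we omit this case.

\section{The Follower's Problem}\label{sec:follower}

The reaction proposed in \cite{HZ} is
\begin{equation}\label{u2}
\hat u_2(s):=\frac{2\hat u(s,P(s))+\lambda_2u_1(\delta(s))}{2-\lambda_2},\qquad
\hat u(t,p):=\frac{\theta(p)-r}{\gamma_2\sigma^2}-\frac{\beta(p)}{\sigma}\partial_pa_2(t,p),
\end{equation}
where $a_2$ is the bounded classical solution on $[0,T]\times(0,1)$ of
\begin{equation}\label{cauchy}
\partial_ta_2+\frac{\beta^2}{2}\partial_{pp}a_2-\frac{\theta-r}{\sigma}\beta\,\partial_pa_2+\frac{(\theta-r)^2}{\gamma_2\sigma^2}=0,\qquad a_2(T,\cdot)=0.
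\end{equation}
To construct $a_2$, we introduce the scaled log-odds $\ell:(0,1)\to\R$, the estimated Sharpe ratio $\rho:\R\to\R$, and the average Sharpe ratio $\bar b$:
\[
\ell(p):=\frac{\sigma}{\mu_1-\mu_2}\log\frac p{1-p},\qquad \rho(\ell(p)):=\frac{\theta(p)-r}{\sigma},\qquad \bar b:=\frac{\mu_1+\mu_2-2r}{2\sigma}.
\]
For $(t,y)\in[0,T]\times\R$, define
\begin{equation}\label{a}
a(t,y):=\frac1{\gamma_2}\int_0^{T-t}\E\big[\rho^2\big(y-\bar bs+W(s)\big)\big]\,ds,\qquad \varphi:=\frac{\rho}{\gamma_2}-\partial_ya.
\end{equation}
The next lemma is proved in Appendix~\ref{pf:heat}.

\begin{lemma}\label{lem:heat}
\begin{itemize}
\item[(i)] The process $Y:=\ell(P)$ satisfies $dY=dR-\bar b\,ds$.
\item[(ii)] The function $a$ solves
\begin{equation}\label{heat}
\partial_ta+\tfrac12\partial_{yy}a-\bar b\,\partial_ya+\rho^2/\gamma_2=0,\qquad a(T,\cdot)=0,
\end{equation}
and $a_2(t,p):=a(t,\ell(p))$ is the unique bounded classical solution of \eqref{cauchy}.
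\item[(iii)] We have $\sigma\hat u(t,p)=\varphi(t,\ell(p))$. The functions $\rho$, $\partial_y^k\varphi$, and $\partial_t\partial_y^k\varphi$ are bounded and continuous for every $k\ge0$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:follower}
The strategy $\hat u_2$ in \eqref{u2} is an intrapersonal equilibrium of investor 2.
\end{theorem}

\begin{proof}
Fix $(t,\bm x,p)$, $\alpha$, and $v$. The strategy $\hat u_2$ is Markov, and it is bounded by Lemma~\ref{lem:heat}, hence admissible. Under $\hat u_2$ we have $dZ_2=\varphi(s,Y)\,dR$. It\^o's formula and \eqref{heat} give $da(s,Y)=\partial_ya\,dR-\gamma_2^{-1}\rho^2\,ds$. Adding the two equations and using $dR=\rho(Y)\,ds+d\widehat W$, we get
\[
Z_2(T)=Z_2(t)+a(t,\ell(p))+\frac1{\gamma_2}\int_t^T\rho(Y)\,d\widehat W.
\]
Since $\hat u_2$ does not depend on wealth, switching to $\hat u_2^{h,v}$ adds $A+M$ to $Z_2(T)$, where
\[
A:=\int_t^{t+h}w\rho(Y)\,ds,\qquad M:=\int_t^{t+h}w\,d\widehat W,\qquad w:=\sigma\Big(1-\frac{\lambda_2}2\Big)(v-\hat u_2).
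\]
The objective changes by $\E[A]-\gamma_2\Cov(Z_2(T),A+M)-\frac{\gamma_2}2\Var[A+M]$. By It\^o's isometry, $\gamma_2\Cov(Z_2(T),M)=\E[A]$. As $A$ is known at time $t+h$, the change is therefore at most
\[
-\gamma_2\Cov(Z_2(T),A)=-\E\Big[A\int_t^{t+h}\rho(Y)\,d\widehat W\Big]\le\|w\|_\infty\|\rho\|_\infty^2\,h^{3/2}=o(h).\qedhere
\]
\end{proof}

\section{The Leader's Problem}\label{sec:leader}

Substituting \eqref{u2} into the definition of $Z_1$ gives
\begin{equation}\label{Z1}
dZ_1=\big(\sigma\chi u_1(\delta(s))-U(s)\big)\,dR,\qquad
\chi:=\frac{2-\lambda_1-\lambda_2}{2-\lambda_2}>0,\quad U(s):=\frac{\lambda_1\varphi(s,Y(s))}{2-\lambda_2}.
\end{equation}
The policy proposed in \cite{HZ} is
\begin{equation}\label{Pi}
\hat\Pi_s:=\cN\big(\hat\fm_s,\hat\fs^2\big),\qquad
\hat\fm_s:=\frac{\mu-r}{\sigma^2\gamma_1\chi}+\frac{\lambda_1\hat u(s,P(s))}{2-\lambda_1-\lambda_2},\qquad
\hat\fs^2:=\frac{\lambda_0}{\gamma_1\sigma^2\chi^2}.
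\end{equation}
It is Markov, and it is admissible because its entropy is constant. Note that
\begin{equation}\label{mean}
\sigma\chi\hat\fm_s=b/\gamma_1+U(s).
\end{equation}
The mean of $\hat\Pi$ thus cancels the term $U$ in \eqref{Z1} at each grid point. Between grid points it leaves the lag
\[
\Lambda(s):=U(\delta(s))-U(s).
\]

\subsection{The Gain from One Deviation}

Fix a grid $\D$, an index $i<n$, and a state $(\bm x,p)$ at time $t_i$. Set
\[
h:=h_i,\qquad \Delta W:=W(t_{i+1})-W(t_i),\qquad G:=\Cov\Big(\Delta W,\int_{t_i}^T\Lambda\,dR\Big).
\]
The following two lemmas, proved in Appendices~\ref{pf:gain} and~\ref{pf:G}, compute the gain in \eqref{equil} and bound $G$.

\begin{lemma}\label{lem:gain}
For $\nu\in\cP_2(\R)$, let $m:=\sigma\chi(\fm^\nu-\hat\fm_{t_i})$ and $q:=(\fs^\nu/\hat\fs)^2$. Then
\begin{equation}\label{gain}
\Gamma(\nu)=-\gamma_1\Big(Gm+\frac h2m^2\Big)+\lambda_0h\Big(H(\nu)-H(\hat\Pi_{t_i})-\frac{1+b^2h}{2}(q-1)\Big).
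\end{equation}
\end{lemma}

\begin{lemma}\label{lem:G}
There is $C_0>0$, depending only on the model parameters, such that $|G|\le C_0\sqrt h\,|\D|$.
\end{lemma}

\subsection{Verifying the Equilibrium of Order $K$}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\hat u_2$ and $\hat\Pi$ be given by \eqref{u2} and \eqref{Pi}. There is $C_*>0$, depending only on the model parameters, such that
\begin{equation}\label{main}
J_1^\D(t_i,\bm x,p;\hat\Pi^{h_i,\nu})-J_1^\D(t_i,\bm x,p;\hat\Pi)\le C_*|\D|^2
\end{equation}
for all grids $\D$, all $i<n$, all $(\bm x,p)\in\R^2\times(0,1)$, and all $\nu\in\cP_2(\R)$. For every $K>0$, \eqref{equil} therefore holds with $\kappa=1$ and $C=C_*$, and also with $\kappa=1/2$ and any $C\ge C_*\sqrt T$. In particular, $\hat\Pi$ is an intrapersonal equilibrium of every order $K$, and $(\hat\Pi,\hat u_2)$ is a Stackelberg equilibrium.
\end{theorem}

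\begin{proof}
If $H(\nu)=-\infty$, there is nothing to prove. Otherwise $q>0$, and \eqref{maxent} gives $H(\nu)-H(\hat\Pi_{t_i})\le\frac12\log q$. Put $c:=1+b^2h$. Completing the square and using $\log(cq)\le cq-1$, we have
\[
-Gm-\frac h2m^2\le\frac{G^2}{2h},\qquad \log q-c(q-1)\le c-1-\log c\le\frac{b^4h^2}{2}.
\]
Lemmas~\ref{lem:gain} and~\ref{lem:G} then yield
\begin{equation}\label{sup}
\Gamma(\nu)\le\frac{\gamma_1G^2}{2h}+\frac{\lambda_0b^4h^3}{4}\le\Big(\frac{\gamma_1C_0^2}{2}+\frac{\lambda_0b^4T}{4}\Big)|\D|^2.
\end{equation}
This proves \eqref{main}. The remaining assertions follow from $|\D|\le T$ and Theorem~\ref{thm:follower}.
\end{proof}

\begin{remark}\label{rem:abs}
Theorem 4.2 of \cite{HZ} states an estimate and an explicit constant, and both follow from \eqref{main}. With $\widetilde C_2:=C_*$ and any $\widetilde C_1>0$, the estimate
\begin{equation}\label{HZbound}
\Gamma(\nu)\le\widetilde C_1\Big(\big(1+|\fm^\nu|+\fs^\nu\big)^2+|\fm^\nu-\hat\fm_{t_i}|\Big)|\D|^{3/2}+\widetilde C_2\big(1+|\fm^\nu|+\fs^\nu\big)^2|\D|^2
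\end{equation}
holds because its last term is at least $C_*|\D|^2$. The constant given there for $\kappa=1/2$,
\[
C=(\widetilde C_1+\widetilde C_2\sqrt T)\Big(1+\frac{|\mu-r|}{\sigma^2\gamma_1\chi}+\frac{\lambda_1\|\hat u\|_\infty}{2-\lambda_1-\lambda_2}+\hat\fs+2K\Big)^2+\widetilde C_1K,
\]
is valid in \eqref{equil} because it exceeds $C_*\sqrt T$.

In \cite{HZ}, \eqref{HZbound} is printed with $1+\fm^\nu+\fs^\nu$ in place of $1+|\fm^\nu|+\fs^\nu$. The absolute value cannot be dropped in general. Take $\lambda_1=0$, $\sigma=\gamma_1=T=1$, $\lambda_0=5$, $\mu=r-2$, and $\D=\{0,1\}$, so that $\hat\Pi_0=\cN(-2,5)$. For $\nu=\cN(-2,1)$, the printed right-hand side vanishes, whereas \eqref{gain} gives $\Gamma(\nu)=\frac52(4-\log5)>0$.
\end{remark}

\begin{remark}\label{rem:sharp}
Although Theorem~\ref{thm:main} does not need it, Appendix~\ref{pf:sharp} improves Lemma~\ref{lem:G} to
\begin{equation}\label{Gsharp}
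|G|\le C_1h|\D|,
\end{equation}
with $C_1$ depending only on the model parameters. The first inequality in \eqref{sup} then gives $\Gamma(\nu)\le Ch_i|\D|^2$ for all $\nu\in\cP_2(\R)$, so \eqref{equil} holds with $\kappa=2$.

If $\mu\ne r$, no larger $\kappa$ is possible for any $K$. Indeed, on a uniform grid, the distribution $\nu=\cN\big(\hat\fm_{t_i},\hat\fs^2/(1+b^2h)\big)$ is within Wasserstein distance $K$ of $\hat\Pi_{t_i}$ for small $h$. By \eqref{gain}, it earns
\[
\Gamma(\nu)=\frac{\lambda_0h}{2}\big(b^2h-\log(1+b^2h)\big)=\frac{\lambda_0b^4}{4}h^3+O(h^4).
\]
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:heat}}\label{pf:heat}

Direct calculation gives $\ell'=1/\beta$ and $(\theta-r)/\sigma+\beta'/2=\bar b$. Hence, for any $\psi\in C^2(\R)$,
\begin{equation}\label{chain}
\beta\,(\psi\circ\ell)'=\psi'\circ\ell,\qquad
\frac{\beta^2}{2}(\psi\circ\ell)''-\frac{\theta-r}{\sigma}\beta\,(\psi\circ\ell)'=\Big(\frac12\psi''-\bar b\,\psi'\Big)\circ\ell.
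\end{equation}

(i) By \eqref{R}, $dP=\beta(P)\big(dR-\frac{\theta(P)-r}{\sigma}\,ds\big)$. Apply It\^o's formula to $\ell(P)$ and use \eqref{chain} with $\psi(y)=y$.

(ii) Since $\rho$ is an affine function of a logistic function, $\rho$ and $\rho^2$ are bounded together with all their derivatives. Write $B(s):=y-\bar bs+W(s)$. Differentiating \eqref{a} under the integral, we obtain for all $k\ge0$
\begin{equation}\label{derivs}
\partial_y^ka=\frac1{\gamma_2}\int_0^{T-t}\E\big[(\rho^2)^{(k)}(B(s))\big]\,ds,\qquad
\partial_t\partial_y^ka=-\frac1{\gamma_2}\E\big[(\rho^2)^{(k)}(B(T-t))\big].
\end{equation}
These functions are bounded and continuous. It\^o's formula for $\rho^2(B)$ now gives
\[
\tfrac12\partial_{yy}a-\bar b\,\partial_ya=\gamma_2^{-1}\big(\E[\rho^2(B(T-t))]-\rho^2(y)\big)=-\partial_ta-\rho^2/\gamma_2,
\]
which is \eqref{heat}. If $\tilde a$ is any bounded classical solution of \eqref{heat}, then
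\[
\tilde a(t+s,B(s))+\frac1{\gamma_2}\int_0^s\rho^2(B(\tau))\,d\tau,\qquad 0\le s<T-t,
\]
is a bounded local martingale. Taking expectations and letting $s\uparrow T-t$ shows that $\tilde a=a$. By \eqref{chain}, the substitution $y=\ell(p)$ turns \eqref{cauchy} into \eqref{heat}, which proves the claim about $a_2$.

(iii) The formula for $\hat u$ follows from \eqref{u2} and the first identity in \eqref{chain}. The bounds follow from \eqref{derivs} and the bounds on the derivatives of $\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}\label{pf:gain}

Under $\hat\Pi^{h,\nu}$, put $\eta_k:=\sigma\chi(u_1(t_k)-\hat\fm_{t_k})$ for $i\le k<n$. The process $\hat\fm$ is determined by $W$ and is unaffected by the actions, and $\hat\fm_{t_i}$ is deterministic. Hence the $\eta_k$ are independent of each other and of $W$. For $k>i$ we have $\eta_k\sim\cN(0,\lambda_0/\gamma_1)$, while $\eta_i$ has mean $m$ and variance $q\lambda_0/\gamma_1$.

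Let $\Delta R:=R(t_{i+1})-R(t_i)=bh+\Delta W$. By \eqref{Z1} and \eqref{mean}, $Z_1(T)=V+\eta_i\Delta R$, where
\[
V:=Z_1(t_i)+\frac b{\gamma_1}\big(R(T)-R(t_i)\big)+\int_{t_i}^T\Lambda\,dR+\sum_{k=i+1}^{n-1}\eta_k\big(R(t_{k+1})-R(t_k)\big).
\]
The pair $(V,\Delta R)$ is square-integrable and independent of $\eta_i$, and its law does not depend on $\nu$. The last sum is uncorrelated with $\Delta R$, so $\Cov(V,\Delta R)=bh/\gamma_1+G$. Therefore
\[
\E[\eta_i\Delta R]=mbh,\qquad
\Cov(V,\eta_i\Delta R)=m\Big(\frac{bh}{\gamma_1}+G\Big),\qquad
\Var[\eta_i\Delta R]=m^2h+\frac{q\lambda_0}{\gamma_1}(h+b^2h^2).
\]
When we expand the mean and variance of $V+\eta_i\Delta R$, the two terms $mbh$ cancel. Up to an additive constant that does not depend on $\nu$, the value $J_1^\D(t_i,\bm x,p;\hat\Pi^{h,\nu})$ thus equals
\[
-\gamma_1Gm-\frac{\gamma_1h}{2}m^2-\frac{\lambda_0h}{2}(1+b^2h)q+\lambda_0hH(\nu).
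\]
The choice $\nu=\hat\Pi_{t_i}$, for which $m=0$ and $q=1$, gives $J_1^\D(t_i,\bm x,p;\hat\Pi)$. Subtracting yields \eqref{gain}. \qed

\subsection{Proof of Lemma~\ref{lem:G}}\label{pf:G}

By Lemma~\ref{lem:heat} (i), $dY=(b-\bar b)\,ds+dW$. It\^o's formula applied to $U$ then gives
\begin{equation}\label{lag}
\Lambda(s)=\int_{\delta(s)}^sf(\tau,Y(\tau))\,d\tau+\int_{\delta(s)}^sg(\tau,Y(\tau))\,dW(\tau),
\end{equation}
with
\[
f:=-\frac{\lambda_1}{2-\lambda_2}\Big(\partial_t\varphi+(b-\bar b)\partial_y\varphi+\frac12\partial_{yy}\varphi\Big),\qquad g:=-\frac{\lambda_1}{2-\lambda_2}\partial_y\varphi.
\]
By Lemma~\ref{lem:heat} (iii), $|f|$ and $|g|$ are bounded by some $L>0$ depending only on the model parameters. Since $dR=b\,ds+dW$, It\^o's isometry and Fubini's theorem give
\begin{equation}\label{Gsplit}
G=\int_{t_i}^{t_{i+1}}\E[\Lambda(s)]\,ds+b\int_{t_i}^T\E[\Delta W\,\Lambda(s)]\,ds.
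\end{equation}

In the first integral, $|\E[\Lambda(s)]|\le Lh$ by \eqref{lag}. In the second, the $d\tau$-term of \eqref{lag} contributes at most $L|\D|\,\E|\Delta W|\le L|\D|\sqrt h$ to the integrand in absolute value. By the isometry, the $dW$-term contributes at most $Lh$ if $s<t_{i+1}$, and nothing if $t_{i+1}\le s<T$. Hence
\[
|G|\le L(1+|b|)h^2+L|b|T|\D|\sqrt h\le L\big((1+|b|)\sqrt T+|b|T\big)\sqrt h\,|\D|.\tag*{\qedsymbol}
\]

\subsection{Proof of \eqref{Gsharp}}\label{pf:sharp}

By Lemma~\ref{lem:heat} (iii), we may enlarge $L$ so that $|\partial_yf|\le L$. For $\tau\ge t_i$, let $N:=W(\tau\wedge t_{i+1})-W(t_i)$. Then $Y(\tau)-N$ is independent of $\Delta W$, so
\[
\big|\E[\Delta W f(\tau,Y(\tau))]\big|=\big|\E\big[\Delta W\big(f(\tau,Y(\tau))-f(\tau,Y(\tau)-N)\big)\big]\big|\le L\,\E|N\Delta W|\le Lh.
\]
The $d\tau$-term of \eqref{lag} therefore contributes at most $Lh|\D|$ to the second integrand in \eqref{Gsplit}. The other estimates are unchanged, and we obtain $|G|\le L(1+|b|+|b|T)\,h|\D|$. \qed

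\end{document}
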